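\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{Estimating Marginals Using MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\maketitle

\begin{abstract}
Afrati, Sharma, Ullman, and Ullman showed that computing all $k$th-order marginals of an $n$-dimensional data cube in one round of MapReduce, with reducers of size $q$, takes a replication rate of order $(n/\log q)^k$, and that subcube reducers attain this order. We determine how far these results can be improved when each marginal need only be estimated, with root-mean-square error at most $\eps$ times the standard deviation of the values it averages. We fix $k$, $\eps$, and the extent $d$ of the dimensions, and let $n$ grow. Let $t$ be the least degree of a polynomial that equals 1 at 0 and has absolute value at most $\eps$ at $1,\ldots,k$. For $(dn)^t\le q\le d^n$, the optimal replication rate is $(n/\log q)^t$, up to a factor polylogarithmic in $n$. In this range the exponent remains $k$ precisely when $\eps<1/(2^k-1)$, and for constant $\eps\le1/3$ it falls to $\Theta(\sqrt k)$. For $q=n^\gamma$ and $\eps\le 1/3$, the optimal exponent of $n$ is $\Theta(\min\{k,\ kL/\gamma+\sqrt{kL}\})$, where $L=\ln(1/\eps)$. The lower bounds allow arbitrary reducers and nonlinear estimates. The algorithms use randomness and Hamming balls; for constant $\eps$, deterministic algorithms and subcube reducers both need an exponent linear in $k$.
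\end{abstract}

\section{Background}

\subsection{Marginals}
A data cube with $n$ dimensions of extent $d$ is a function $f:\mathbb Z_d^n\to\mathbb R$. We call the points of $\mathbb Z_d^n$ \emph{tuples}. A \emph{marginal of order $k$} is a set $Q$ of $d^k$ tuples obtained by letting a set $K$ of $k$ dimensions vary and fixing the others. Its mean and variance are
$$\mu_Q=d^{-k}\sum_{x\in Q}f(x),\qquad \sigma_Q^2=d^{-k}\sum_{x\in Q}(f(x)-\mu_Q)^2 .$$
We want $\mu_Q$, or equivalently the sum over $Q$, for each of the $d^{n-k}\binom nk$ marginals of order $k$. Unless another order is mentioned, ``marginal'' means one of these.

For tuples $x$ and $y$, let $D(x,y)$ be the set of dimensions in which they differ. Distances and balls refer to the Hamming distance $|D(x,y)|$.

\subsection{Assumption: Many Dimensions of Fixed Extent}
We fix $d\ge2$, $k\ge2$, and an accuracy $0<\eps<1$, and study growth with $n$. In bounds on the replication rate, the constants hidden by $O$, $\Omega$, and $\Theta$ may depend on these fixed parameters. Constants that appear in exponents are absolute unless we say otherwise. The assumption matters: if $d$ is large compared with $n$, sampling each marginal separately is already cheap.

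\subsection{Randomized Mapping Schemas}
\label{model-sect}
We add randomness to the one-round model of \cite{ADSU13,ASUU15}. A shared random seed, independent of the data, determines:
\begin{enumerate}
\item A collection of \emph{reducers} $S_1,S_2,\ldots$, each a set of at most $q$ tuples, and
\item For each marginal $Q$, one reducer $S(Q)$, and a measurable function of the values of $f$ on $S(Q)$ whose result is the estimate $\hat\mu_Q$.
\end{enumerate}
The \emph{replication rate} is $r=d^{-n}\,\E\sum_i|S_i|$. The algorithm is \emph{$\eps$-accurate} if, for every $f$ and every $Q$,
$$\E(\hat\mu_Q-\mu_Q)^2\le\eps^2\sigma_Q^2 .$$
This is the guarantee given by the mean of $1/\eps^2$ independent samples from $Q$. It applies to each marginal separately; we do not ask that all estimates be good at once. Let $r_\eps(n,q)$ be the infimum of the replication rates of $\eps$-accurate algorithms. Section~\ref{bounded-sect} considers additive error, and mappers whose routing depends on the values.

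\subsection{The Exact Solution and a First Improvement}
For exact answers and $q=d^m$, \cite{ASUU15} gives the lower bound $r\ge\binom nk/\binom mk$. Its algorithms choose sets of $m$ dimensions, called \emph{handles}, so that each set of $k$ dimensions lies in a handle. Every subcube obtained by letting the dimensions of a handle vary becomes a reducer. For fixed $k$, the lower bound and the best such algorithm both have order $(n/\log q)^k$. Estimates can be polynomially cheaper.

\begin{example}
\label{cross-ex}
Let $k=2$, so a marginal is a $d\times d$ table. Choose a random cell $z$ of the table and output
$$\tfrac23(\text{mean of the row of }z)+\tfrac23(\text{mean of the column of }z)-\tfrac13f(z).$$
We shall see in Section~\ref{window-sect} that the mean squared error is exactly $\sigma_Q^2/9$. The formula reads only tuples within distance 1 of $z$. We may therefore use the balls of radius 1 in the whole cube as reducers, and get $q=r=1+(d-1)n$. Exact answers at this reducer size need $r=\Omega(n^2/\log^2n)$.
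\end{example}

\subsection{The Optimal Replication Rate}
For an integer $M\ge1$, let $t(M,\eps)$ be the least degree of a real polynomial $P$ such that
$$P(0)=1\qquad\text{and}\qquad|P(j)|\le\eps\quad\text{for }j=1,\ldots,M .$$
Clearly $1\le t(M,\eps)\le M$. For large reducers, this degree is exactly the exponent we seek.

\begin{theorem}
\label{large-th}
Let $t=t(k,\eps)$. For all $q\ge2$,
$$r_\eps(n,q)=\Omega\big((n/\log q)^t\big).$$
If $(dn)^t\le q\le d^n$, then also $r_\eps(n,q)=O\big((n/\log q)^t\log^{t+1}n\big)$.
\end{theorem}

The values at $0,\ldots,k$ of polynomials of degree less than $k$ are constrained only by $\sum_j(-1)^j\binom kjP(j)=0$. Hence $t=k$ if and only if $\eps<1/(2^k-1)$. Below this threshold, which does not depend on $d$, the lower bound of \cite{ASUU15} extends to randomized estimates, up to a constant factor. At the threshold the exponent drops. For $2^{-k}\le\eps\le1/3$ it is $\Theta(\sqrt{k\ln(1/\eps)})$, by Equation~\ref{degree-eq} below.

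For smaller reducers, we find the exponent to within a constant factor.

\begin{theorem}
\label{tradeoff-th}
There are absolute constants $c,C>0$ with the following property. Let $\eps\le1/3$, $L=\ln(1/\eps)$, $\gamma>0$, and
$$h=\min\Big\{k,\ \frac{kL}{\gamma}+\sqrt{kL}\Big\}.$$
Then $n^{ch}\le r_\eps(n,n^\gamma)\le n^{Ch}$ for all $n\ge n_0(d,k,\eps,\gamma)$.
\end{theorem}

In particular, for $L\le\gamma\le\sqrt{kL}$, the optimal tradeoff is
$$(\log_nq)(\log_nr)=\Theta\big(k\ln(1/\eps)\big).$$
Section~\ref{upper-sect} proves the upper bounds of both theorems, and Section~\ref{lower-sect} proves the lower bounds. Section~\ref{other-sect} finds the exponents for subcube reducers and for deterministic algorithms.

\section{Related Work}
The closest work is \cite{ASUU15}, whose lower bound counts the marginals wholly contained in a set of $q$ tuples. An estimate may come from a small part of a marginal, so we need a different isoperimetric inequality, Theorem~\ref{radius-th}. Our proofs do not rely on the inequality of \cite{ASUU15}. Sampling is a standard way to answer group-by queries approximately \cite{AGP00}, but we know of no earlier tradeoff between reducer size and replication rate for estimating marginals.

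\cite{ADMPU12} and \cite{BR17} use Hamming balls as reducers for similarity joins. We take from \cite{BR17} the idea of covering with large balls placed at random. \cite{RR19} bounds the number of pairs within a given distance in a subset of the Boolean cube. That bound controls the \emph{diameter} of the part of a marginal seen by a reducer. We need to control its \emph{radius}, and passing through the diameter can lose half the exponent.

Low-degree approximations of the OR function give the $\sqrt k$ in approximate inclusion--exclusion \cite{LN90}. They also give the $\sqrt k$ in algorithms for the private release of marginals \cite{TUV12,CTUW14}, where $k$ counts the fixed attributes and the resources are time and database size. Our estimate applies such a polynomial to a Laplacian, as is done to speed up distributed averaging \cite{KF09}. The lower bound uses two further standard tools, dual polynomials (see \cite{BKT18}) and Gaussian priors.

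We use one published result. Let $\deg_\eps(M)$ be the least degree of a polynomial within $\eps$ of 1 at 0 and within $\eps$ of 0 at $1,\ldots,M$. By \cite{BCWZ99} (see also \cite[Theorem 1]{dW08}), $\deg_\eps(M)=\Theta(\sqrt{M\ln(1/\eps)})$, uniformly for $2^{-M}\le\eps\le1/3$. Dividing a polynomial by its value at 0 shows that $\deg_\eps(M)\le t(M,\eps)\le\deg_{\eps/2}(M)$. For smaller $\eps$ we can use monotonicity and $1\le t(M,\eps)\le M$. So there are absolute constants $0<c_0\le1\le C_0$ such that, for all $M\ge1$ and $\eps\le1/3$,
\begin{equation}
\label{degree-eq}
c_0\min\{M,\sqrt{ML}\}\le t(M,\eps)\le C_0\sqrt{ML},\qquad L=\ln(1/\eps).
\end{equation}
Note that $L\ge1$ here. Theorem~\ref{large-th} does not depend on this result.

\section{Estimating Many Marginals at One Reducer}
\label{upper-sect}

\subsection{Windows}
\label{window-sect}
Let $Q$ be a marginal with aggregated dimensions $K$. For a tuple $z\in Q$, a set $A\subseteq K$ of size $a$, and an integer $u\ge0$, we call
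$$W(z,A,u)=\{x\in Q:\ |D(x,z)\setminus A|\le u\}$$
an \emph{$(a,u)$-window} of $Q$. When $a=0$ it is a ball in $Q$, and when $u=0$ it is a subcube of $Q$. Put
$$\omega_j=\binom{k-a}{j}\Big/\binom kj=\binom{k-j}{a}\Big/\binom ka .$$
This is the probability that an $a$-subset and a $j$-subset of $K$ are disjoint, when either is chosen uniformly at random. Define
\begin{equation}
\label{delta-eq}
\delta(a,u)=\min_P\ \max_{1\le j\le k}\sqrt{\omega_j}\,|P(j)|,
\end{equation}
where $P$ ranges over polynomials of degree at most $u$ with $P(0)=1$. The minimum is attained, since it is the value of a linear program. Note that $\delta(0,u)\le\eps$ if and only if $u\ge t(k,\eps)$.

We shall use the characters $\chi_\alpha(x)=\exp(2\pi\sqrt{-1}\sum_{i\in K}\alpha_ix_i/d)$ for $\alpha\in\mathbb Z_d^K$. They form an orthonormal basis for the functions on $Q$, under the uniform distribution. Let $|\alpha|$ be the size of the support of $\alpha$.

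\begin{lemma}
\label{estimate-lemma}
Choose $z\in Q$ and an $a$-subset $A$ of $K$ uniformly and independently. There is an unbiased estimate of $\mu_Q$ that reads only $W(z,A,u)$ and has mean squared error at most $\delta(a,u)^2\sigma_Q^2$.
\end{lemma}

\begin{proof}
For $U\subseteq K$, let $T_U$ be the operator that averages a function over the dimensions in $U$. Let $\Delta=\sum_{i\in K}(I-T_{\{i\}})$. Take $P$ optimal in Equation~\ref{delta-eq}, and output
$$\hat\mu_Q=\big(P(\Delta)\,T_Af\big)(z).$$
Since $T_UT_{U'}=T_{U\cup U'}$, the operator $P(\Delta)T_A$ is a linear combination of operators $T_{A\cup U}$ with $|U|\le u$. So only the window is read.

Write $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$ on $Q$. Then $\mu_Q=\hat f(0)$ and $\sigma_Q^2=\sum_{\alpha\ne0}|\hat f(\alpha)|^2$. We have $\Delta\chi_\alpha=|\alpha|\chi_\alpha$. Also, $T_A\chi_\alpha$ is $\chi_\alpha$ if the support of $\alpha$ misses $A$, and is 0 otherwise. As $P(0)=1$, the estimate is unbiased. Averaging first over $z$ and then over $A$ gives
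\[
\E(\hat\mu_Q-\mu_Q)^2=\sum_{\alpha\ne0}\omega_{|\alpha|}P(|\alpha|)^2|\hat f(\alpha)|^2\le\delta(a,u)^2\sigma_Q^2.\qedhere
\]
\end{proof}

The estimate is thus a linear combination of the means of marginals through $z$ of order at most $a+u$. Example~\ref{cross-ex} is the case $a=0$ and $P(j)=1-2j/3$, where $P(1)^2=P(2)^2=1/9$.

\subsection{From Windows to Reducers}
Let $V(\ell)$ be the size of a ball of radius $\ell$ in $\mathbb Z_d^n$. We have $V(\ell)\le(1+(d-1)n)^\ell\le(dn)^\ell$.

\begin{lemma}
\label{schema-lemma}
If $\delta(a,u)\le\eps$ and $q\ge d^a(dn)^u$, then $r_\eps(n,q)\le\binom na(dn)^u$.
\end{lemma}

\begin{proof}
Create a reducer for each set $A$ of $a$ dimensions and each assignment to the other dimensions. It receives the tuples that differ from the assignment in at most $u$ of those other dimensions. Its size is at most $d^a(dn)^u$, and for each $A$ a tuple goes to at most $(dn)^u$ reducers. Every $(a,u)$-window of every marginal lies in some reducer. For each marginal, draw a window as in Lemma~\ref{estimate-lemma} and assign the marginal to a reducer containing it.
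\end{proof}

\subsection{Using Larger Reducers}

\begin{lemma}
\label{cover-lemma}
Fix $t\ge1$, and let $(dn)^t\le q\le d^n$. There is a collection of reducers of size at most $q$, with replication rate $O((n/\log q)^t\log^{t+1}n)$, such that every ball of radius $t$ in $\mathbb Z_d^n$ lies in a reducer.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\ln q/\ln(dn)\rfloor$, so $t\le\ell\le n$ and $V(\ell)\le q$. Select each tuple independently with probability $p=\min\{1,\ (\ln V(t))/V(\ell-t)\}$. Make the ball of radius $\ell$ around each selected tuple a reducer. If a tuple $z$ has no selected tuple within distance $\ell-t$, add the ball of radius $t$ around $z$ as a reducer. Now all balls of radius $t$ are covered. The expected replication rate is
$$pV(\ell)+(1-p)^{V(\ell-t)}V(t)\le\frac{V(\ell)}{V(\ell-t)}\ln V(t)+1 .$$
For $1\le i\le n$, the sphere of radius $i$ is at most $(d-1)n/i$ times as large as the sphere of radius $i-1$, so $V(i)\le(dn/i)V(i-1)$. Since $\ell-t+1\ge\ell/t$, we get $V(\ell)/V(\ell-t)\le(tdn/\ell)^t$. Finally, $\ell\ge\ln q/(2\ln(dn))$ and $\ln V(t)\le t\ln(dn)$. Fix an outcome whose replication rate is at most the expectation.
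\end{proof}

For $t=t(k,\eps)$, these reducers contain all $(0,t)$-windows. Lemma~\ref{estimate-lemma} then gives the upper bound of Theorem~\ref{large-th}.

\subsection{Using Smaller Reducers}
In Lemma~\ref{schema-lemma}, the radius $u$ contributes to the exponent of $n$ in both $q$ and $r$, while $a$ contributes only to that in $r$. When $q$ is small, we should therefore decrease $u$ and increase $a$.

\begin{lemma}
\label{poly-upper-lemma}
Let $\eps\le1/3$, and let $M\ge L$ be an integer. Put $u=t(M,\eps)$ and $a=\min\{k,\lceil8C_0k\sqrt{L/M}\rceil\}$. Then $\delta(a,u)\le\eps$.
\end{lemma}

\begin{proof}
If $a=k$, then $\omega_j=0$ for all $j\ge1$, so assume $a<k$. Let $P$ be a polynomial attaining $t(M,\eps)$. Only the terms $j>M$ of Equation~\ref{delta-eq} need attention. Interpolate $P$ at $0,g,\ldots,ug$, where $g=\lfloor M/u\rfloor\ge M/(2u)$. As $|P|\le1$ at these points, Lagrange's formula gives, for $j>M$,
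$$|P(j)|\le\sum_{i=0}^u\frac{j^u}{g^u\,i!\,(u-i)!}=\frac{(2j/g)^u}{u!}\le(4ej/M)^u\le e^{3uj/M}.$$
Also $\omega_j\le(1-a/k)^j\le e^{-aj/k}$. By Equation~\ref{degree-eq} and $M\ge L$, we have $aM/(2k)\ge4C_0\sqrt{ML}\ge3u+L$. Hence $\sqrt{\omega_j}\,|P(j)|\le e^{-Lj/M}\le\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{tradeoff-th}]
Let $y=\min\{\gamma,\sqrt{kL}\}/(2C_0)$. If $y<L$, then $h\ge k/(2C_0)$. In that case, and also when $h=k$, it suffices to use one reducer of size $d^k$ for each marginal, with $r=\binom nk$.

Otherwise, let $M=\lceil y^2/L\rceil$, so that $L\le y^2/L\le M\le2y^2/L$. Lemma~\ref{poly-upper-lemma} gives $\delta(a,u)\le\eps$ with
$$u\le\sqrt2\,C_0y<\min\{\gamma,\sqrt{kL}\},\qquad a\le1+8C_0kL/y\le1+16C_0^2h .$$
Since $u<\gamma$, Lemma~\ref{schema-lemma} applies for large $n$ and gives $r=O(n^{a+u})$. As $h\ge1$ and $u\le h$, the bound follows.
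\end{proof}

\section{Windows Are Nearly Optimal}
\label{lower-sect}
Say that a set $S$ of tuples is \emph{$(a,u)$-wide in $Q$} if no $(a,u)$-window of $Q$ contains $S\cap Q$. We first show that an accurate algorithm must often use a reducer that is wide in the marginal it estimates. We then show that a reducer is wide in few marginals.

\subsection{What Cannot Be Learned From a Window}
The next lemma is a converse to Lemma~\ref{estimate-lemma}. One distribution of the data is hard for all $(a,u)$-windows at once.

\begin{lemma}
\label{gauss-lemma}
Let $\delta=\delta(a,u)>0$ and $\lambda>0$. There is a centered Gaussian random function $f$ on $Q$ such that:
\begin{enumerate}
\item $\E\sigma_Q^2\le1$, and $\Var f(x)\le1+\lambda^2$ for all $x\in Q$.
\item For every $(a,u)$-window $W$, the conditional distribution of $\mu_Q$, given the values of $f$ on $W$, is Gaussian with variance at least $\delta^2/(1+\delta^2/\lambda^2)$.
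\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $j$ ranges over $1,\ldots,k-a$, the positive indexes with $\omega_j>0$. By Equation~\ref{delta-eq}, every polynomial $P$ of degree at most $u$ satisfies $\delta|P(0)|\le\max_j\sqrt{\omega_j}|P(j)|$. So the map $(\sqrt{\omega_j}P(j))_j\mapsto\delta P(0)$ is a well-defined linear functional of norm at most 1 on a subspace of $\ell_\infty^{k-a}$. By the Hahn--Banach theorem, there are reals $y_j$ with $\sum_j|y_j|\le1$ such that
\begin{equation}
\label{dual-eq}
\sum_jy_j\sqrt{\omega_j}\,P(j)=\delta P(0)\qquad\text{whenever }\deg P\le u .
\end{equation}

Let $\phi_j(x,x')$ be the average of $\chi_\alpha(x)\overline{\chi_\alpha(x')}$ over all $\alpha$ with $|\alpha|=j$. This kernel is positive semidefinite, and it is real by the symmetry $\alpha\mapsto-\alpha$. Let $g_j$ be independent centered Gaussian functions on $Q$ with covariances $\phi_j$. Each $g_j(x)$ has variance 1. The mean of $g_j$ over $Q$ has variance 0, so it vanishes. With a further independent standard Gaussian $\xi$, put
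$$f=\lambda\xi+\sum_j\sqrt{|y_j|}\,g_j .$$
Then $\mu_Q=\lambda\xi$, and part 1 holds.

Fix $W=W(z,A,u)$, and let $G_j=(T_Ag_j)(z)$. The operator $T_A$ keeps exactly the characters whose support misses $A$. Therefore
$$\Var G_j=\omega_j,\qquad\Cov(G_j,g_j(x))=\omega_jP_x(j),$$
where $P_x(j)$ is the average of $\chi_\alpha(z)\overline{\chi_\alpha(x)}$ over the $\alpha$ whose support is a $j$-subset of $K\setminus A$.

To compute $P_x$, let $D=D(x,z)\setminus A$. The average over the $\alpha$ with a given support $J$ is
$$\Big(\frac{-1}{d-1}\Big)^{|J\cap D|}=\prod_{i\in D}\Big(1-\frac d{d-1}\mathbf 1[i\in J]\Big).$$
Expanding the product and averaging over $J$, we find
$$P_x(j)=\sum_{s=0}^{|D|}\binom{|D|}s\Big(\frac{-d}{d-1}\Big)^s\binom js\Big/\binom{k-a}s .$$
For $x\in W$, the right side is a polynomial in $j$ of degree at most $u$, with value 1 at 0.

Now let
$$Z=\frac\delta\lambda\,\xi-\sum_j\sgn(y_j)\sqrt{|y_j|/\omega_j}\;G_j .$$
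For every $x\in W$, Equation~\ref{dual-eq} gives
$$\Cov(Z,f(x))=\delta-\sum_jy_j\sqrt{\omega_j}\,P_x(j)=0 .$$
Moreover, $\Cov(Z,\mu_Q)=\delta$ and $\Var Z\le1+\delta^2/\lambda^2$. All these variables are jointly Gaussian. So $\mu_Q$ is a linear function of the values on $W$, plus a Gaussian residual that is independent of those values. The residual has covariance $\delta$ with $Z$. By the Cauchy--Schwarz inequality its variance is at least $\delta^2/\Var Z$, which proves part 2.
\end{proof}

\begin{corollary}
\label{wide-cor}
Suppose $\eps<\delta=\delta(a,u)$. In an $\eps$-accurate algorithm, for each marginal $Q$, the reducer $S(Q)$ is $(a,u)$-wide in $Q$ with probability at least $1-\eps^2/\delta^2$.
\end{corollary}

\begin{proof}
Draw the data on $Q$ from Lemma~\ref{gauss-lemma}, independently of the seed, and let the data be 0 elsewhere. The overall mean squared error is at most $\eps^2\E\sigma_Q^2\le\eps^2$. Let $p$ be the probability that $S(Q)$ is not wide in $Q$. For each seed in that event, the estimate is a function of the values on one window. Hence $p\,\delta^2/(1+\delta^2/\lambda^2)\le\eps^2$. Let $\lambda\to\infty$.
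\end{proof}

We turn such a statement into a bound on $r$ by counting. Suppose that each $S(Q)$ is wide in $Q$ with probability at least $\eta$, and that every possible reducer $S$ is wide in at most $\beta|S|$ marginals. Then $\eta\,d^{n-k}\binom nk\le\beta\,\E\sum_i|S_i|$, so
\begin{equation}
\label{count-eq}
r\ge\frac{\eta}{d^k\beta}\binom nk .
\end{equation}

\subsection{An Isoperimetric Inequality for the Radius}
We shall attach a short list of dimensions to each tuple of a reducer, so that two nearby tuples can differ only in dimensions on their lists. The proof combines the halving argument of online learning \cite{Lit88} with a random order of the dimensions, as in \cite{PPZ97}.

\begin{lemma}
\label{list-lemma}
For every nonempty $S\subseteq\mathbb Z_d^n$ there are sets of dimensions $\Lambda(x)$, one for each $x\in S$, such that $|\Lambda(x)|\le2k\log_2|S|$ and
$$D(x,y)\subseteq\Lambda(x)\cup\Lambda(y)$$
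whenever $x,y\in S$ are at distance at most $k$.
\end{lemma}

\begin{proof}
Put the dimensions in a uniformly random order. For $x\in S$ and a dimension $i$, let $S_{x,i}$ consist of the tuples of $S$ that agree with $x$ in all dimensions before $i$. Take the most frequent value in dimension $i$ among the tuples of $S_{x,i}$, breaking ties by a fixed order on the values. Call $i$ a \emph{minority dimension} of $x$ if $x_i$ is not that value.

As we reveal the coordinates of $x$ in order, each minority dimension at least halves the set of tuples of $S$ consistent with what has been revealed. That set always contains $x$. So $x$ has at most $\log_2|S|$ minority dimensions. Let $p_i(x)$ be the probability that $i$ is one of them, and put
$$\Lambda(x)=\{i:\ p_i(x)\ge1/(2k)\}.$$
Since $\sum_ip_i(x)\le\log_2|S|$, this set has the required size.

Now let $i\in D(x,y)$, where $|D(x,y)|\le k$. With probability at least $1/k$, dimension $i$ comes first among $D(x,y)$. Then $S_{x,i}=S_{y,i}$, and since $x_i\ne y_i$, it is a minority dimension of $x$ or of $y$. Thus $p_i(x)+p_i(y)\ge1/k$, and $i$ is on one of the two lists.
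\end{proof}

\begin{theorem}
\label{radius-th}
Let $1\le t\le k$. For every nonempty set $S$ of tuples, the number of marginals $Q$ for which $S\cap Q$ lies in no ball of radius $t-1$ centered in $Q$ is at most
$$|S|\,(2k\log_2|S|)^t\binom{n-t}{k-t}.$$
\end{theorem}

\begin{proof}
Let $Q$ be such a marginal, with aggregated dimensions $K$. For $i\in K$, Lemma~\ref{list-lemma} shows that all $x\in S\cap Q$ with $i\notin\Lambda(x)$ have the same value in dimension $i$. Call it $z_i$; if there is no such $x$, choose $z_i$ arbitrarily. These values define a tuple $z\in Q$ such that
$$D(x,z)\subseteq\Lambda(x)\cap K\qquad\text{for all }x\in S\cap Q .$$
Some $x\in S\cap Q$ is at distance at least $t$ from $z$, and so $|\Lambda(x)\cap K|\ge t$. We can therefore specify $Q$ by naming $x$, then $t$ members of $\Lambda(x)$, and then $k-t$ other dimensions.
\end{proof}

A marginal wholly contained in $S$ is counted when $t=k$. That case recovers the order of growth $q\log^kq$ in the isoperimetric bound of \cite{ASUU15}.

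\begin{proof}[Proof of the lower bound in Theorem~\ref{large-th}]
For $t=t(k,\eps)$ we have $\delta(0,t-1)>\eps$. Theorem~\ref{radius-th} counts the marginals in which $S$ is $(0,t-1)$-wide. Corollary~\ref{wide-cor} and Equation~\ref{count-eq}, together with $\binom nk/\binom{n-t}{k-t}\ge(n/k)^t$, give
\[
r\ge\Big(1-\frac{\eps^2}{\delta(0,t-1)^2}\Big)\,d^{-k}\Big(\frac n{2k^2\log_2q}\Big)^t.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for Small Reducers}
For small $q$ we need a second count, and a converse to Lemma~\ref{poly-upper-lemma}.

\begin{lemma}
\label{small-lemma}
Let $s$ and $v$ be positive integers with $sv\le k$. A set $S$ is $(sv-1,v-1)$-wide in at most $|S|^{s+1}n^{k-sv}$ marginals.
\end{lemma}

\begin{proof}
Suppose $S$ is $(sv-1,v-1)$-wide in $Q$. Choose $x_0\in S\cap Q$, and start with $A=\emptyset$. While $|A|<sv$, some $x\in S\cap Q$ has $|D(x,x_0)\setminus A|\ge v$. Otherwise we could extend $A$ within $K$ to size $sv-1$ and get a window containing $S\cap Q$. Record such an $x$, and add $D(x,x_0)$ to $A$.

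The process stops after at most $s$ steps. Pad the record to length $s$ with copies of $x_0$. There are at most $|S|^{s+1}$ possibilities for $x_0$ and the record. Each determines a tuple of $Q$ and at least $sv$ members of $K$, which leaves at most $n^{k-sv}$ choices for $Q$.
\end{proof}

\begin{lemma}
\label{poly-lower-lemma}
Let $\eps\le1/3$, $v\ge1$, and $c_1=c_0^2/16$. If $\delta(a,v-1)\le\eps$, then
$$a+v\ge c_1k\min\{1,L/v\}.$$
\end{lemma}

\begin{proof}
Put $w=a+v$. We may assume $w<k/4$. Let $M=\lfloor kv/(2w)\rfloor$, so that $1\le kv/(4w)\le M\le k/2$. For $1\le j\le M$,
$$\omega_j=\prod_{i=0}^{a-1}\Big(1-\frac j{k-i}\Big)\ge\Big(1-\frac{2j}k\Big)^a .$$
Bernoulli's inequality, with exponent $w/v\ge1$, then gives
$$\sqrt{\omega_j}\ge\Big(1-\frac{2j}k\Big)^w\ge\Big(1-\frac{2jw}{kv}\Big)^v\ge\Big(1-\frac jM\Big)^v .$$
Let $P$ attain $\delta(a,v-1)$. The polynomial $P(j)(1-j/M)^v$ has degree less than $2v$, equals 1 at 0, and has absolute value at most $\eps$ at $1,\ldots,M$. By Equation~\ref{degree-eq}, either $2v\ge c_0M$ or $4v^2\ge c_0^2ML$. Since $M\ge kv/(4w)$, the first case gives $w\ge c_0k/8$, and the second gives $w\ge c_1kL/v$.
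\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{tradeoff-th}]
Let $\rho=\liminf_{n\to\infty}\log_nr_\eps(n,n^\gamma)$. Put $h_1=\min\{k,\sqrt{kL}\}$ and $h_2=\min\{k,kL/\gamma\}$, so $h\le h_1+h_2$. Theorem~\ref{large-th} and Equation~\ref{degree-eq} give $\rho\ge c_0h_1$.

Let $v=\lceil2\gamma\rceil$ and $B=c_1k\min\{1,L/v\}$. Since $v\le3\max\{\gamma,L\}$, we have $B\ge c_1h_2/3$. It remains to bound $\rho$ below by an absolute constant times $B$.

\smallskip\noindent Case 1: $B<2v$. Then $B^2\le2vB\le kL$, and also $B\le k$. So $B\le h_1$, and $\rho\ge c_0B$.

\smallskip\noindent Case 2: $B\ge2v$. Let $s=\lfloor B/v\rfloor-1$. Then $s\ge1$, $s\ge B/(3v)$, and $(s+1)v\le B\le k$. As $(sv-1)+v<B$, Lemma~\ref{poly-lower-lemma} shows that $\delta(sv-1,v-1)>\eps$. Apply Corollary~\ref{wide-cor} and Equation~\ref{count-eq}, with $\beta=q^sn^{k-sv}$ from Lemma~\ref{small-lemma}. We get $r=\Omega(n^{sv}/q^s)$. Hence $\rho\ge s(v-\gamma)\ge sv/2\ge B/6$.
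\end{proof}

\section{Other Kinds of Algorithms}
\label{other-sect}

\subsection{Reducers That Are Subcubes}
Subcubes gain little from being allowed to err. If $\eps<1/\sqrt k$, the next theorem says that they gain at most a constant factor.

\begin{theorem}
Let $b=\lceil(1-\eps^2)k\rceil$ and $b\le m\le n$. Among $\eps$-accurate algorithms whose reducers are subcubes of order at most $m$, the optimal replication rate is $\Theta((n/m)^b)$.
\end{theorem}

\begin{proof}
Since $\delta(a,0)^2=\omega_1=1-a/k$, we have $\delta(b,0)\le\eps<\delta(b-1,0)$.

For the upper bound, split the dimensions into $O(n/m)$ groups of size at most $\lfloor m/b\rfloor$. Use each union of at most $b$ groups as a handle. The resulting reducers contain all $(b,0)$-windows, so Lemma~\ref{estimate-lemma} applies.

For the lower bound, a subcube $S$ can be $(b-1,0)$-wide in $Q$ only if it meets $Q$ and shares at least $b$ varying dimensions with $Q$. There are at most $|S|m^bn^{k-b}$ such marginals. Apply Corollary~\ref{wide-cor} and Equation~\ref{count-eq}.
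\end{proof}

\subsection{Deterministic Algorithms}
Let $t_0$ be the least radius of a ball in $\mathbb Z_d^k$ with at least $d^k/(1+\eps^2)$ tuples; note that $t_0\ge1$. It is a quantile of a binomial distribution, so $t_0=(1-1/d)k+O_\eps(\sqrt k)$ by Chebyshev's inequality.

\begin{theorem}
For deterministic $\eps$-accurate algorithms, both parts of Theorem~\ref{large-th} hold with $t_0$ in place of $t$.
\end{theorem}

\begin{proof}
Suppose $S(Q)$ contains a fraction $\tau$ of $Q$. On the all-zero data it must output 0. It then also outputs 0 when the data is 1 on $Q\setminus S(Q)$ and 0 elsewhere. Thus $(1-\tau)^2\le\eps^2\tau(1-\tau)$, which forces $\tau\ge1/(1+\eps^2)$. So $S(Q)$ is $(0,t_0-1)$-wide in $Q$. Theorem~\ref{radius-th} and Equation~\ref{count-eq} give the lower bound.

Conversely, by the Cauchy--Schwarz inequality, the mean over any fraction $\tau$ of $Q$ has squared error at most $\sigma_Q^2(1-\tau)/\tau$. It therefore suffices to average over one ball of radius $t_0$ in each marginal. Lemma~\ref{cover-lemma} supplies the reducers.
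\end{proof}

\subsection{Bounded Values, and Mappers That Read Them}
\label{bounded-sect}
The tradeoff does not depend on unbounded data or on routing that ignores the data. Consider the following variant of the model.
\begin{enumerate}
\item The values lie in $[0,1]$. For every $f$ and $Q$, we require $|\hat\mu_Q-\mu_Q|\le\eps$ with probability at least $2/3$.
\item The mapper for $x$ sees $x$, $f(x)$, and the seed, and sends arbitrary messages to reducers of its choice. The seed still determines which reducer answers for each marginal.
\item For every $f$, each reducer receives at most $q$ messages, and the expected total number of messages is at most $rd^n$.
\end{enumerate}

\begin{theorem}
There is an absolute constant $\eps_0>0$ such that, for $\eps\le\eps_0$, every algorithm in this model has $r=\Omega\big((n/\log q)^{t(k,\sqrt\eps)}\big)$ for all $q\ge2$. Moreover, for $\eps\le\eps_0$, the bounds of Theorem~\ref{tradeoff-th} hold in this model, with different absolute constants.
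\end{theorem}

\begin{proof}
Here $\sigma_Q\le1/2$, so an $\eps$-accurate algorithm errs by more than $\eps$ with probability at most $1/4$. That gives the upper bound.

For the lower bounds, let $N=\lceil1/\eps\rceil$, and use only values in the grid $\{0,1/N,\ldots,1\}$. Given the seed, let $S_i$ be the set of tuples that send a message to reducer $i$ for at least one grid value. The output of that reducer depends only on the values on $S_i$. Considering the $N+1$ constant data cubes shows that $|S_i|\le(N+1)q$ and $\E\sum_i|S_i|\le(N+1)rd^n$. So, at the cost of constant factors, the reducers are sets as in Section~\ref{model-sect}.

We claim that if $\delta(a,u)>\sqrt\eps$, then each $S(Q)$ is $(a,u)$-wide in $Q$ with probability at least $1/2$. Draw $f$ from Lemma~\ref{gauss-lemma} with $\lambda=1$, and put $R=\eps^{-1/3}$. Run the algorithm on data $f'$ that is 0 outside $Q$, and is the grid value nearest to $1/2+f(x)/(2R)$ at each $x\in Q$. For $x\in Q$,
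$$\big|f(x)-2R(f'(x)-\tfrac12)\big|\le R\eps+\max\{0,|f(x)|-R\}.$$
Let $Y$ be the mean of the last term over $Q$. That term is at most $f(x)^4/R^3$, and $\E f(x)^4\le12$. So $\E Y\le12\eps$, and $\Pr[Y>R\eps]\le12\eps^{1/3}$.

If the algorithm succeeds and $Y\le R\eps$, then $2R(\hat\mu_Q-\frac12)$ is within $4R\eps=4\eps^{2/3}$ of the mean of $f$ over $Q$. Fix a seed for which $S(Q)\cap Q$ lies in an $(a,u)$-window $W$. Given the values of $f$ on $W$, the estimate is fixed, while the mean of $f$ is Gaussian with variance at least $\eps/2$. The probability of success for this seed is therefore at most
$$12\eps^{1/3}+8\eps^{2/3}/\sqrt{\pi\eps}.$$
Choose $\eps_0\le1/9$ so that this is at most $1/3$. Since the overall probability of success is at least $2/3$, such seeds have probability at most $1/2$, as claimed.

The claim replaces Corollary~\ref{wide-cor} in the proofs of both lower bounds, with $\sqrt\eps$ in place of $\eps$. This substitution halves $L$, and so changes $h$ by a factor of at most 2.
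\end{proof}

\section{Conclusions and Open Problems}
For cubes with many dimensions of fixed extent, the one-round cost of estimating marginals is governed by polynomial approximation. With large reducers, the exponent $k$ of the exact problem becomes exactly $t(k,\eps)$. With smaller reducers, the exponents of reducer size and replication rate are inversely proportional, up to constant factors, over the range $L\le\gamma\le\sqrt{kL}$. Reaching the exponent $\Theta(\sqrt k)$ for constant accuracy requires both randomness and reducers that are not subcubes.

Three gaps remain. The bounds of Theorem~\ref{large-th} differ by a factor of order $\log^{t+1}n$. For $q=n^\gamma$ with $\gamma<t$, we know the exponent only to within a constant factor, and windows that weight the dimensions unequally may improve on ours. Finally, we have not optimized the dependence on $d$ and $k$ outside the exponent. A bound that is sharp when $d$ grows with $n$ would show where ordinary sampling overtakes the algorithms given here.

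\end{document}
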